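\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm,algpseudocode}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1:}~}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\bm{w}}
\newcommand{\hw}{\hat{\bm{w}}}
\newcommand{\g}{\bm{g}}
\newcommand{\hg}{\hat{\bm{g}}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\p}{\bm{p}}
\newcommand{\e}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Threshold for Recovering from Poisoning Attacks in Federated Learning under General Aggregation Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
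\maketitle

\begin{abstract}
After malicious clients are removed from a federated learning system, the server wants the model that training from scratch would produce, without paying for that training. FedRecover bounds its distance from this model for $\mu$-strongly convex, $L$-smooth losses. However, the bound covers only FedAvg, needs perfect detection, and assumes that the server's gradient estimates are accurate. Later guarantees for Crab and UnlearnGuard are also confined to averaging.

In this work, we determine when cheap recovery is possible for \emph{every} aggregation rule that commutes with translations and positive scalings, including Trimmed-mean, Median, and Krum. If the rule has Lipschitz constant $\Lambda$, the answer changes exactly at $L/\mu=(\Lambda+1)/(\Lambda-1)$. Below this threshold, any prescribed accuracy is reached with a number of client rounds that depends on neither the learning rate nor the training length $T$. No assumption on estimation errors is needed, and malicious clients may remain undetected. Above the threshold, every randomized method needs $T-O(\sqrt{T\log T})$ client rounds in the worst case, even for constant accuracy. We also replace the FedRecover bound by the exact worst-case bound for each such rule with finite $\Lambda$.
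\end{abstract}

\section{Introduction}
In federated learning (FL)~\cite{mcmahan}, a server trains a global model by repeatedly aggregating updates that clients compute on private data. Malicious clients can use their updates to ruin the model or plant a backdoor~\cite{fang,backdoor}. Detecting them does not undo the damage. The safe remedy, \emph{train-from-scratch}, makes the remaining clients repeat all $T$ rounds.

Cao, Jia, Zhang, and Gong~\cite{fedrecover} proposed FedRecover, which estimates most of these updates from the stored training history. Let $\hw_t$ be its model, $\w_t$ the train-from-scratch model, and $\eta$ the learning rate. For $\mu$-strongly convex, $L$-smooth losses and $\eta\le1/L$, their Theorem~1 gives
\begin{equation}\label{eq:old}
\nm{\hw_t-\w_t}\le(1-\eta\mu)^{\frac t2}\nm{\hw_0-\w_0}+\eta M\sum_{j<t}(1-\eta\mu)^{\frac j2}.
\end{equation}
It assumes that the rule is FedAvg, that all malicious clients are detected, that abnormality fixing is off, and that every estimate has error at most $M$.

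These hypotheses leave two gaps. First, a server that fears poisoning will usually run a robust rule. FedRecover is designed for arbitrary rules and tested with Trimmed-mean and Median, but \eqref{eq:old} says nothing about them. Second, $M$ is not under the server's control, because the estimates come from a history that the attacker shaped.

\para{Our work} We close both gaps. The relevant property of a rule turns out to be one number, its Lipschitz constant $\Lambda$. Comparing the condition number $\kappa=L/\mu$ with $\kappa^*=(\Lambda+1)/(\Lambda-1)$ yields a zero--one law. For small learning rates and long training, almost all client work can be saved if $\kappa\le\kappa^*$, and almost none can be saved in the worst case if $\kappa>\kappa^*$.

The impossibility result is the main technical step. Showing that training is unstable would not suffice, since a server may still be able to predict an unstable trajectory. We therefore hide a separate secret in almost every round, and arrange that the final model depends on nearly all of them.

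Our contributions are the following:
\begin{itemize}
\item We extend \eqref{eq:old} to all equivariant Lipschitz rules, any abnormality threshold, and imperfect detection. The new bound is the exact worst case and is smaller than \eqref{eq:old} for FedAvg (Theorem~\ref{thm:exact}).
\item We give a method, \emph{AnchorRecover}, that needs no bound $M$ and reaches any accuracy at an explicit cost whenever $\kappa\le\kappa^*$ (Theorem~\ref{thm:upper}).
\item We prove, for each equivariant rule, that no method can go beyond this threshold (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Background and Related Work}
\subsection{Background on FL}
There are $n$ clients, of which $m$ are removed. We number the remaining ones $1,\dots,N$, where $N=n-m$. Client $i$ has a loss $\Ls_i:\R^d\to\R$. Given an aggregation rule $\A:(\R^d)^N\to\R^d$, train-from-scratch computes
\begin{equation}\label{eq:scratch}
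\begin{aligned}
\w_{t+1}&=\w_t-\eta V(\w_t),\\
V(\w)&=\A(\nabla\Ls_1(\w),\dots,\nabla\Ls_N(\w)).
\end{aligned}
\end{equation}
\emph{FedAvg}~\cite{mcmahan} is a fixed convex combination of its inputs. \emph{Trimmed-mean}~\cite{yin} averages the middle $N-2k$ values in each coordinate, and \emph{Median} is the case $k=\lfloor(N-1)/2\rfloor$. \emph{Krum}~\cite{krum} selects one input according to its distances from the others.

\subsection{Model Recovery and Machine Unlearning}
FedRecover corrects stored updates with an L-BFGS approximation of the Hessian. It requests exact updates at the start, at the end, periodically, and when an estimate exceeds an abnormality threshold $\tau$. The estimator goes back to DeltaGrad~\cite{deltagrad}, whose analysis concerns averaged gradients and assumes Lipschitz Hessians, few deletions, and an independence condition on the iterates. UnlearnGuard~\cite{guard} filters the estimates, and its guarantee is again \eqref{eq:old}, for averaging and with $M$ assumed. Crab~\cite{crab} stores only part of the history. It is analyzed for FedAvg with bounded gradients, and its bound grows with the number of rounds. None of these analyses gives a lower bound on the cost of recovery.

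\subsection{Stability of Robust Aggregation}
Boudou et al.~\cite{boudou1,boudou2} study how robust and other non-affine rules harm the stability of convex learning. In particular, they examine when Trimmed-mean loses co-coercivity and bound its Lipschitz constant. Allouah et al.~\cite{allouah} show that heterogeneity lowers the tolerable fraction of Byzantine clients, and relate this to restrictions involving the condition number. These works concern generalization and optimization error. We ask how many client rounds are needed to reproduce \eqref{eq:scratch}, which can be hard even with no attacker left. The reciprocal of our $\Lambda$ is known in computational geometry as the stability of a location function~\cite{durocher}.

\section{Problem Definition}
\subsection{Threat Model}
As in~\cite{fedrecover}, the server is honest, and the attacker knows everything and sends arbitrary updates through its clients. A \emph{history} is any list of models $\bar\w_0=\w_0,\bar\w_1,\dots,\bar\w_{T-1}$ together with the updates reported at them. Benign clients report exact gradients. Unless we say otherwise, all remaining clients are benign.

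\subsection{Design Goals}
\para{Accurate} The distance $\nm{\hw_t-\w_t}$ should be at most a tolerance $\epsilon$ chosen by the server. If malicious clients remain, $\w_t$ depends on what they send. We then require closeness to train-from-scratch under \emph{some} behavior of the same clients. Any worst-case guarantee on the location of the train-from-scratch model then carries over, up to $\epsilon$.

\para{Efficient} In an \emph{exact round}, the server sends one model of its choice, and each remaining client returns its update at that model. The cost of a method is its number of exact rounds. Train-from-scratch costs $T$.

\subsection{Server Requirements}
The server keeps the history and knows $\mu$, $L$, and the rule. We do not charge for its computation.

\section{Recovery under General Aggregation Rules}
\subsection{Overview}
AnchorRecover treats every model at which the clients' updates are known as an \emph{anchor}. It reuses those updates while the recovered model is near an anchor, and otherwise spends an exact round to create a new one. A poisoned history may supply useless anchors, but it cannot make a reused benign update inaccurate. Reuse of this kind appears in lazy gradient aggregation~\cite{lag} and adaptive tabulation~\cite{pope}.

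\subsection{Estimating Clients' Model Updates}\label{sec:est}
\para{Notations} Let $0<\mu<L$, $c=(L+\mu)/2$, and $r=(L-\mu)/2$. For tuples $\x,\y\in(\R^d)^N$, define
\[
\Lambda=\sup_{\x\ne\y}\frac{\nm{\A(\x)-\A(\y)}}{\max_i\nm{\x_i-\y_i}},\qquad \gamma=c-\Lambda r.
\]
Our rules have $\Lambda\in[1,\infty]$. We set $\kappa^*=(\Lambda+1)/(\Lambda-1)$, read as $\infty$ if $\Lambda=1$ and as $1$ if $\Lambda=\infty$. The \emph{margin} $\gamma$ has the same sign as $\kappa^*-\kappa$. A map $\g:\R^d\to\R^d$ is \emph{admissible} if $\w\mapsto\g(\w)-c\w$ is $r$-Lipschitz.

\para{Consistency correction} Before storing an update of client $i$ at a model $\p$, the server projects it onto the set of vectors $\g$ such that
\begin{equation}\label{eq:filter}
\nm{\g-\g'-c(\p-\p')}\le r\nm{\p-\p'}
\end{equation}
for all pairs $(\p',\g')$ already stored for that client. Kirszbraun's theorem~\cite{kirszbraun} says that an $r$-Lipschitz map from a subset of $\R^d$ to $\R^d$ extends to an $r$-Lipschitz map on $\R^d$. Hence this closed convex set is never empty. Updates that come from an admissible map are left unchanged. The step is akin to the Lipschitz filter of~\cite{kardam}, and its purpose to the reduction of gradient attacks to data poisoning in~\cite{equiv}.

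\subsection{Complete Algorithm}
Algorithm~\ref{alg} applies when $\gamma\ge0$. It takes a tolerance $\epsilon$ and a number $R\ge\epsilon$ that bounds the distance from $\w_0$ to a zero of $V$. With $1/0=\infty$, its parameters are
\[
H=\min\Big\{\eta cT,\frac{2c}{\gamma}\Big\},\quad
T_0=\min\Big\{T,\Big\lceil\frac{\ln(4R/\epsilon)}{\eta\gamma}\Big\rceil\Big\},
\]
and $\delta=\epsilon/(5\sqrt H)$ if $\eta c\le1/2$, $\delta=0$ otherwise.

\begin{algorithm}[t]
\caption{AnchorRecover}\label{alg}
\begin{algorithmic}[1]
\State store the history as anchors, correcting by \eqref{eq:filter}
\State $\hw_0\gets\w_0$
\For{$t=0,\dots,T_0-1$}
\If{no anchor is within distance $\delta$ of $\hw_t$}
\State run an exact round at $\hw_t$
\State correct by \eqref{eq:filter} and store $\hw_t$ as an anchor
\EndIf
\State $\p_t\gets$ an anchor nearest to $\hw_t$
\State $\hw_{t+1}\gets\hw_t-\eta\,\A(\text{updates stored at }\p_t)$
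\EndFor
\State $\hw_t\gets\hw_{T_0}$ for $T_0<t\le T$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
We state our assumptions, sharpen \eqref{eq:old}, remove the constant $M$, and then show that the threshold cannot be crossed.

\begin{assumption}\label{as:loss}
Each benign loss is $\mu$-strongly convex and $L$-smooth, and $0<\eta\le2/(L+\mu)$.
\end{assumption}

\begin{assumption}\label{as:rule}
The rule is equivariant: for $\lambda>0$ and $\bm z\in\R^d$,
$\A(\lambda\x_1+\bm z,\dots,\lambda\x_N+\bm z)=\lambda\A(\x)+\bm z$.
\end{assumption}

Assumption~\ref{as:loss} is the loss assumption of~\cite{fedrecover} with a wider range of $\eta$. FedAvg, Trimmed-mean, Median, and Krum (with ties broken by index) satisfy Assumption~\ref{as:rule}.

\para{The exact bound for estimated updates} Our first result covers any estimator and any schedule of exact rounds.

\begin{thm}\label{thm:exact}
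Suppose Assumptions~\ref{as:loss}--\ref{as:rule} hold and $\Lambda<\infty$. Let $\hw_{t+1}=\hw_t-\eta\A(\hg_t^1,\dots,\hg_t^N)$, where $\nm{\hg_t^i-\nabla\Ls_i(\hw_t)}\le M_t$ for each benign $i$. Let $\w_t$ be the train-from-scratch run in which each undetected malicious client $i$, if any, sends $\hg_t^i+c(\w_t-\hw_t)$. Then
\begin{equation}\label{eq:new}
\begin{aligned}
\nm{\hw_t-\w_t}\le{}&(1-\eta\gamma)^t\nm{\hw_0-\w_0}\\
&+\eta\Lambda\sum_{j<t}(1-\eta\gamma)^{t-1-j}M_j.
\end{aligned}
\end{equation}
For each rule, the right side is the supremum of the left side over all losses, initial models at the given distance, and estimates with the given error bounds.
\end{thm}
\begin{proof}
We move the common term $c\w$ outside the rule and bound what remains. See Appendix~\ref{ap:exact}.
\end{proof}

Theorem~\ref{thm:exact} applies to FedRecover with any $\tau$. For FedAvg, $\Lambda=1$ and $\gamma=\mu$. The factor $\sqrt{1-\eta\mu}$ in \eqref{eq:old} thus becomes $1-\eta\mu$, and the limiting error falls from $(1+\sqrt{1-\eta\mu})M/\mu$ to $M/\mu$.

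\para{Recovery up to the threshold} The next result assumes nothing about estimation errors.

\begin{thm}\label{thm:upper}
Suppose Assumptions~\ref{as:loss}--\ref{as:rule} hold, $\kappa\le\kappa^*$, and $V$ has a zero within distance $R$ of $\w_0$. For every history and $0<\epsilon\le R$, AnchorRecover satisfies $\max_{t\le T}\nm{\hw_t-\w_t}\le\epsilon$ and uses at most
\begin{equation}\label{eq:cost}
1+50\min\Big\{\eta cT,\frac{2c}{\gamma}\Big\}\frac R\epsilon
\end{equation}
exact rounds. If $\kappa<\kappa^*$, the zero exists and any $R\ge\nm{V(\w_0)}/\gamma$ is valid. With such an $R$, computed from the stored updates, the conclusion also holds against undetected adaptive attackers. In that case $\w_t$ is a train-from-scratch run in which each of them follows some fixed admissible map.
\end{thm}
\begin{proof}
One energy inequality controls both the error and the length of the recovered path. See Appendix~\ref{ap:upper}.
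\end{proof}

\para{No saving beyond the threshold} Call the history \emph{stalled} if $\bar\w_t=\w_0$ for all $t$. It is the record of an untargeted attack that keeps the model at its initialization.

\begin{thm}\label{thm:lower}
Suppose Assumption~\ref{as:rule} holds, $\kappa>\kappa^*$, and $0<\eta\le2/(L+\mu)$. There is $C=C(\A,\mu,L,\eta)$ such that, for all $T\ge2$ and $R>0$, some finite family of instances with a common $\w_0$ has the following properties.
\begin{enumerate}
\item Each instance satisfies Assumption~\ref{as:loss}. The models $\w_0,\dots,\w_T$ and a zero of $V$ lie within $R$ of $\w_0$.
\item Every randomized method that receives the stalled history and uses at most $T-C\sqrt{T\ln T}$ exact rounds has, on some instance,
\[
\Pr\big[\nm{\hw_T-\w_T}>R/12\big]\ge2/5.
\]
\item For Trimmed-mean and Median with $d\ge N$, any $m\ge1$ malicious clients can produce the stalled history, whatever trim parameter the original training used.
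\end{enumerate}
\end{thm}
\begin{proof}
Beyond the threshold, the rule can cancel strong convexity along a line. On that line we place blocks of secrets. Each block decides whether training is delayed by one round, and the total delay is then magnified. See Appendix~\ref{ap:lower}.
\end{proof}

\para{Trade-off between accuracy and cost} Fix $\epsilon/R\in(0,1/12]$. Consider all histories and all instances that satisfy Assumption~\ref{as:loss} and have a zero of $V$ within $R$ of $\w_0$. Let $K^*(\eta,T)$ be the least cost at which a method achieves $\nm{\hw_T-\w_T}\le\epsilon$ with probability at least $2/3$ on each of them. Since $K^*\le T$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following.

\begin{coro}
For every rule satisfying Assumption~\ref{as:rule},
\[
\lim_{\eta\to0}\ \limsup_{T\to\infty}\frac{K^*(\eta,T)}{T}=
\begin{cases}0,&\kappa\le\kappa^*,\\1,&\kappa>\kappa^*.\end{cases}
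\]
\end{coro}

\section{Evaluation of the Threshold}
We now evaluate $\kappa^*$ for the three rules tested in~\cite{fedrecover} and for Krum.

\begin{prop}\label{prop:tm}
Trimmed-mean has $\Lambda\le\sqrt{N/(N-2k)}$, with equality if $d\ge N$.
\end{prop}
\begin{proof}
See Appendix~\ref{ap:tm}.
\end{proof}

\para{FedAvg} Here $\Lambda=1$, so Theorem~\ref{thm:upper} applies to every condition number and the cost is $O(\kappa R/\epsilon)$.

\para{Trimmed-mean} For $k\ge1$ and $d\ge N$,
\[
\kappa^*=\frac{(\sqrt N+\sqrt{N-2k})^2}{2k}\in\Big[\frac{N}{2k},\frac{2N}{k}\Big].
\]
For instance, $N=80$ and $k=20$ give $\kappa^*=3+2\sqrt2$. Trimming more values shrinks the class of problems on which cheap recovery can be guaranteed.

\para{Median} For $d\ge N$, we have $\Lambda=\sqrt N$ if $N$ is odd and $\Lambda=\sqrt{N/2}$ if $N$ is even. Thus $\kappa^*=1+\Theta(N^{-1/2})$.

\para{Krum} A discontinuous rule such as Krum has $\Lambda=\infty$. Theorem~\ref{thm:lower} then applies to every $\kappa>1$.

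\section{Discussion and Limitations}
\subsection{Clients with Similar Curvature}
Similar clients can be easier than the worst case. Suppose all remaining clients are benign and each $\nabla\Ls_i-\nabla F$ is $\varsigma$-Lipschitz, for one $\mu$-strongly convex, $L$-smooth $F$. By equivariance, $V-\nabla F$ is $\Lambda\varsigma$-Lipschitz, so $V-c\,\mathrm{id}$ is $(r+\Lambda\varsigma)$-Lipschitz. The proof of Theorem~\ref{thm:upper} uses only this constant. The theorem therefore holds with $\gamma=\mu-\Lambda\varsigma$ whenever this is nonnegative, for any $\kappa$.

\subsection{Scope of the Results}
Theorem~\ref{thm:lower} concerns distance from the train-from-scratch model, so it does not conflict with the test accuracies reported in~\cite{fedrecover}. It uses a worst-case history. Some such condition is necessary, since an attack with no effect leaves the answer in storage. One attacker can stall training under FedAvg, and part 3 covers Trimmed-mean and Median. We do not claim that training under every other rule can be stalled.

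We assume full gradients and do not treat non-equivariant rules such as clipping around the origin. We do not claim that \eqref{eq:cost} is optimal in $\gamma$ or $\epsilon$, and we report no experiments.

\section{Conclusion and Future Work}
The Lipschitz constant of an equivariant rule determines both the worst-case effect of estimation errors and the condition numbers at which recovery can be much cheaper than retraining. Natural next steps are to find the optimal cost of robust rules just below the threshold and to treat stochastic updates.

\appendices

\section{Proof of Theorem~\ref{thm:exact}}\label{ap:exact}
A differentiable loss is $\mu$-strongly convex and $L$-smooth if and only if its gradient is admissible. Indeed, let $\y$ be a difference of two models and $\g$ the corresponding difference of gradients. By \cite[Theorem~2.1.12]{nesterov}, such a loss satisfies
\[
\nm\g^2+\mu L\nm\y^2\le(L+\mu)\langle\g,\y\rangle,
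\]
which rearranges to $\nm{\g-c\y}\le r\nm\y$. Conversely, this last inequality gives $\langle\g,\y\rangle\ge\mu\nm\y^2$ and $\nm\g\le L\nm\y$.

\para{Upper bound} We use a growth recursion in the style of~\cite{hardt}. Let $\e_t=\hw_t-\w_t$, and let $\bm h_t^i$ be the updates in train-from-scratch. Equivariance gives
\[
\e_{t+1}=(1-\eta c)\e_t-\eta\big[\A((\hg_t^i)_i)-\A((\bm h_t^i+c\e_t)_i)\big].
\]
The $i$th inputs differ by at most $r\nm{\e_t}+M_t$ if $i$ is benign, and coincide if $i$ is malicious. Since $\eta c\le1$,
\[
\nm{\e_{t+1}}\le(1-\eta\gamma)\nm{\e_t}+\eta\Lambda M_t.
\]
Iterating proves \eqref{eq:new}.

\para{Tightness} We need a line on which the rule is almost linear and almost attains $\Lambda$.

\begin{lem}\label{lem:lin}
Suppose Assumption~\ref{as:rule} holds and $0<\Lambda'<\Lambda<\infty$. There are $\Lambda_0\in(\Lambda',\Lambda]$, a unit vector $\bv$, tuples $\x,\bu$, and symmetric matrices $Q_i$ such that $\A(\x)=0$, $\nm{Q_i}\le1$, $Q_i\bv=\bu_i$, and
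\[
\lim_{\lambda\to\infty}\A(\lambda\x+s\bu)=s\Lambda_0\bv\quad\text{for all }s\in\R.
\]
\end{lem}
\begin{proof}
By the definition of $\Lambda$, there are $\y$, $\bu$ with $\max_i\nm{\bu_i}=1$, and $s_1>0$ such that $f(s)=\A(\y+s\bu)$ satisfies $\nm{f(s_1)-f(0)}>\Lambda's_1$. The curve $f$ is $\Lambda$-Lipschitz, hence absolutely continuous. So at some $s_0$ it has a derivative $\Lambda_0\bv$ with $\nm\bv=1$ and $\Lambda'<\Lambda_0\le\Lambda$. Put $\x_i=\y_i+s_0\bu_i-f(s_0)$. Then
\[
\A(\lambda\x+s\bu)=\lambda\big(f(s_0+s/\lambda)-f(s_0)\big)\to s\Lambda_0\bv.
\]
Let $Q_i$ be $\nm{\bu_i}$ times a reflection, or the identity, that sends $\bv$ to $\bu_i/\nm{\bu_i}$. If $\bu_i=0$, let $Q_i=0$.
\end{proof}

Take the quadratic losses with $\nabla\Ls_i(\w)=c\w+\lambda\x_i-rQ_i\w$. These gradients are admissible, and $\w_0=0$ gives $\w_t=0$ for all $t$. Let $\hw_0=s_0\bv$, where $s_0$ is now the given initial distance, and let $\hg_t^i=\nabla\Ls_i(\hw_t)-M_t\bu_i$. By induction, Lemma~\ref{lem:lin} and the Lipschitz property of $\A$ show that $\hw_t\to s_t\bv$ as $\lambda\to\infty$, where
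\[
s_{t+1}=(1-\eta c+\eta r\Lambda_0)s_t+\eta\Lambda_0M_t.
\]
As $\Lambda'\to\Lambda$, $s_t$ tends to the right side of \eqref{eq:new}.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{ap:upper}
\para{Reduction to admissible maps} At the end of the run, the pairs stored for each client satisfy \eqref{eq:filter}. By Kirszbraun's theorem, those of an undetected client are values of an admissible map. Use that map in place of $\nabla\Ls_i$ in the definition of $V$. With or without attackers, we then have
\[
\hw_{t+1}=\hw_t-\eta V(\p_t),\quad\nm{\p_t-\hw_t}\le\delta\quad(t<T_0).
\]
By equivariance, $V-c\,\mathrm{id}$ is $\Lambda r$-Lipschitz, so $\mathrm{id}-\eta V$ is $(1-\eta\gamma)$-Lipschitz. If $\gamma>0$, the contraction principle gives a zero within $\nm{V(\w_0)}/\gamma$ of $\w_0$. In all cases, let $\w^*$ be a zero within $R$ of $\w_0$. Then
\begin{equation}\label{eq:decay}
\nm{\w_t-\w^*}\le e^{-\eta\gamma t}R.
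\end{equation}
For $T_0<t\le T$, this gives $\nm{\w_t-\w_{T_0}}\le\epsilon/2$. So it suffices to bound the error by $\epsilon/2$ up to round $T_0$. Put $\nu=\eta c$.

\para{Case I ($\nu>1/2$)} Here $\delta=0$, so $\hw_t=\w_t$ for $t\le T_0$. We have $T\le2\eta cT$, $1/(\eta\gamma)\le2c/\gamma$, and $\ln(4R/\epsilon)\le2R/\epsilon$. Thus the cost is at most $T_0\le1+2HR/\epsilon$.

\para{Case II ($\nu\le1/2$)} We use a perturbed form of the standard inequality for averaged operators~\cite{bc}. Let $\w_t'$ be any solution of $\w'_{t+1}=\w'_t-\eta V(\w'_t)$, and put
\[
\e_t=\hw_t-\w_t',\quad\y_t=\p_t-\w_t',\quad\bu_t=\frac{V(\p_t)-V(\w_t')}{c}.
\]
Squaring $\nm{\y_t-\bu_t}\le(1-\gamma/c)\nm{\y_t}$ and using $0\le\gamma\le c$ gives
\[
2\langle\y_t,\bu_t\rangle\ge\nm{\bu_t}^2+(\gamma/c)\nm{\y_t}^2.
\]
Since $\e_{t+1}=\e_t-\nu\bu_t$ and $\nm{\e_t-\y_t}\le\delta$,
\begin{align}
\nm{\e_{t+1}}^2&\le\nm{\e_t}^2-\tfrac\nu2\nm{\bu_t}^2-\eta\gamma\nm{\y_t}^2+2\nu\delta\nm{\bu_t}\nonumber\\
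&\le\big(1-\tfrac{\eta\gamma}2\big)\nm{\e_t}^2-\tfrac\nu4\nm{\bu_t}^2+5\nu\delta^2.\label{eq:energy}
\end{align}
The last step uses $2\delta\nm{\bu_t}\le\nm{\bu_t}^2/4+4\delta^2$, $\nm{\y_t}^2\ge\nm{\e_t}^2/2-\delta^2$, and $\eta\gamma\le\nu$.

First take $\w'_t=\w_t$. Iterating \eqref{eq:energy} from $\e_0=0$ gives
\[
\nm{\hw_t-\w_t}^2\le5\nu\delta^2\min\{T,2/(\eta\gamma)\}=5H\delta^2=\epsilon^2/5.
\]
This proves the accuracy claim.

Next take $\w'_t=\w^*$, so that $\nu\nm{\bu_t}=\nm{\hw_{t+1}-\hw_t}$. Split the first $T_0$ rounds into consecutive segments of $\ell=\min\{T,\lceil2/(\eta\gamma)\rceil\}$ rounds, the last possibly shorter. Then $\nu\ell\le2H$, and there are at most $\lceil\frac12\ln(4R/\epsilon)\rceil\le1.7R/\epsilon$ segments. By \eqref{eq:decay} and the accuracy bound, segment $j\ge0$ starts within $Re^{-2j}+\epsilon/2$ of $\w^*$. Summing \eqref{eq:energy} over it gives
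\[
\sum_t\nu\nm{\bu_t}^2\le4\big[(Re^{-2j}+\epsilon/2)^2+0.4\epsilon^2\big].
\]
By Cauchy--Schwarz, the path has length at most $2\sqrt{2H}(Re^{-2j}+1.2\epsilon)$ in this segment. Its total length is therefore at most
\[
2\sqrt{2H}\,(1.16+2.04)R\le10\sqrt H R.
\]
Models at which exact rounds occur are more than $\delta$ apart. So their number is at most $1+10\sqrt HR/\delta=1+50HR/\epsilon$.\qed

\section{Proof of Proposition~\ref{prop:tm}}\label{ap:tm}
Fix a coordinate $j$. Along the segment from $\y$ to $\x$, its trimmed mean is continuous and piecewise affine. Each slope is an average of $N-2k$ of the numbers $x_{ij}-y_{ij}$. By Cauchy--Schwarz,
\[
|\A(\x)_j-\A(\y)_j|^2\le\frac1{N-2k}\sum_i(x_{ij}-y_{ij})^2.
\]
Summing over $j$ proves the upper bound.

Now let $d\ge N$. For $j\le N$, let $\pi_{ij}\in\{1,\dots,N\}$ be congruent to $i+j$ modulo $N$, and set
\[
x_{ij}=\pi_{ij}-\frac{N+1}2,\qquad u_{ij}=\frac{\mathbf 1[k<\pi_{ij}\le N-k]}{\sqrt{N-2k}}.
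\]
Set all other coordinates to zero. Then $\nm{\bu_i}=1$. For $|s|<\lambda$, adding $s\bu$ to $\lambda\x$ preserves the order in each coordinate. Hence
\begin{equation}\label{eq:tmlin}
\A(\lambda\x+s\bu)=s\sqrt{N/(N-2k)}\;\bv,
\end{equation}
where $\bv$ is the unit vector whose first $N$ coordinates equal $N^{-1/2}$. This proves equality.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}
By increasing $C$, we may assume that $T$ is large. By averaging over the method's randomness~\cite{yao}, it suffices to defeat deterministic methods on a random instance. We first show how to hide signs, and then treat finite and infinite $\Lambda$ separately. We use two functions on $[-\frac12,\frac12]$ that vanish at its endpoints:
\begin{align*}
\chi(z)&=\min\{1,\,2-4|z|\},\\
\Delta(z)&=\operatorname{sign}(z)\min\{|z|,\,\tfrac12-|z|\}.
\end{align*}

\subsection{Hiding Signs}
Let $P=100T$ and $q\ge2$. Let $\Omega$ be the set of \emph{blocks} $b\in\{-P,\dots,P\}^q$ whose sum is $1$ or $-1$. We call the sum the \emph{sign} of the block.

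\begin{lem}\label{lem:hide}
Let $Jq\le T$ and $\sigma\in\{\pm1\}^J$. Draw $J$ independent blocks, the $j$th uniformly among those of sign $\sigma_j$. Let a deterministic algorithm read entries adaptively. There is a simulator that consults $\sigma_j$ only when the last unread entry of block $j$ is requested, and whose transcript is within total variation distance $0.02$ of the real one for every $\sigma$.
\end{lem}
\begin{proof}
Extend the algorithm so that it eventually reads every entry. The simulator draws $J$ independent uniform elements of $\Omega$ and answers from them. The exception is the last unread entry of block $j$, for which it returns the value that makes the sum $\sigma_j$.

Call an array with signs $\sigma$ \emph{good} if all entries have absolute value at most $P-2$. Such an array determines which entry of each block is read last. The simulator produces it exactly when its draws agree with it on all other entries. For each block, exactly two elements of $\Omega$ do so. The array thus has simulated probability $(2/|\Omega|)^J$, which is also its real probability. So the distance is at most the real probability of not being good.

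By symmetry, the law of $|b_i|$ given either sign is its law for uniform $b\in\Omega$. For uniform $b$, $\Pr[b_i=z]$ is proportional to $F(z-1)+F(z+1)$ for $|z|\le P$, where $F$ is the mass function of a sum of $q-1$ independent uniform entries. Convolutions of symmetric unimodal laws on the integers are symmetric and unimodal. Hence $\Pr[|b_i|=z]$ is nonincreasing on $1\le z\le P$, and $\Pr[|b_i|\ge P-1]\le2/P$. A union bound gives $2T/P=0.02$.
\end{proof}

\subsection{Case I: Finite $\Lambda$}
Since $\gamma<0$, the number $\xi=(r-c/\Lambda)/2$ is positive. Put $\beta=\eta\xi\in(0,\frac12)$ and
\begin{gather*}
B=\lceil3/\beta\rceil,\quad U=(100B)^2,\quad J=2\big\lceil\sqrt{T/\ln T}\big\rceil,\\
a=\beta/(8PT),\qquad\ell=2\lceil\log_{1+\beta}(1/a)\rceil.
\end{gather*}
Let $q$ be the largest integer with
\[
T':=T-J(q+\ell+1)\ge J+\ell.
\]
Here $B$ and $U$ do not depend on $T$, $\ell=O(\ln T)$, $q\le T/J$, and $T'<2J+\ell$. For a suitable $C$ we therefore have
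\begin{equation}\label{eq:budget}
(J-U)q\ge T-C\sqrt{T\ln T}.
\end{equation}

Choose $Z$ uniformly from $\{J/2-B,J/2+B\}$. Then choose $\sigma_0,\dots,\sigma_{J-1}$ uniformly among sign vectors with $Z$ negative entries. Finally, choose blocks $b^0,\dots,b^{J-1}$ as in Lemma~\ref{lem:hide}.

\para{Step 1 (a scalar recursion)} Let
\begin{gather*}
W=q+\ell+\tfrac32,\qquad x_F=JW-\tfrac12,\\
Y=(1+\beta)^{T'-J/2+B+1},\qquad X=x_F+(2Y-1)/\beta.
\end{gather*}
For $0\le j<J$, integers $i$, and $|z|\le\frac12$, define
\[
\theta(jW+i+z)=\begin{cases}1+a\,b^j_i\,\chi(z),&1\le i\le q,\\1+\beta\Delta(z),&q<i\le q+\ell.\end{cases}
\]
Set $\theta=1$ elsewhere on $(-\infty,x_F]$. For $x\ge x_F$, set
\[
\theta(x)=\max\{0,\min\{1+\beta(x-x_F),\,\beta(X-x)\}\}.
\]
The function $\theta$ is continuous, and it is $\beta$-Lipschitz because $4aP\le\beta$. It satisfies $\theta(0)=1$ and $\theta(X)=0$. Each value $\theta(x)$ depends on at most one entry of the blocks, whose index is determined by $x$. Consider the recursion
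\[
x_0=0,\qquad x_{t+1}=x_t+\theta(x_t).
\]

\para{Step 2 (each negative sign costs one round)} Suppose the recursion is at $jW+z_0$ with $|z_0|\le a/2$. The next step has length $1$. Since $a/2+aPq\le\frac14$, the following $q$ steps start where $\chi=1$, and add $ab^j_1,\dots,ab^j_q$ to the offset. After these $q+1$ steps, the position is $jW+q+1+z$ with $z=z_0+a\sigma_j$. So $z$ has sign $\sigma_j$ and $a/2\le|z|\le3a/2$.

Each of the next $\ell$ steps advances by one and replaces $z$ by $z+\beta\Delta(z)$. This preserves the sign of $z$ and keeps $|z|<\frac12$. While $|z|\le\frac14$, it multiplies $|z|$ by $1+\beta$, so $|z|>\frac14$ after at most $\ell/2$ steps. From then on it multiplies $\frac12-|z|$ by $1-\beta\le(1+\beta)^{-1}$. After all $\ell$ steps, $0<\frac12-|z|\le a/2$.

If $\sigma_j=1$, the position is now within $a/2$ of $(j+1)W$. If $\sigma_j=-1$, it exceeds $(j+1)W-1$ by at most $a/2$. There $\theta=1$, and one more step brings it within $a/2$ of $(j+1)W$. By induction on $j$, the recursion is within $a/2$ of $JW$ at time $T-T'+Z\le T$.

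\para{Step 3 (magnifying the delay)} Put $y_t=1+\beta(x_t-x_F)$. At time $T-T'+Z$ we have $y_t\in[1,1+\beta]$. Moreover, $y_{t+1}=(1+\beta)y_t$ as long as $1\le y_t\le Y$. Hence
\[
(1+\beta)^{T'-Z}\le y_T\le(1+\beta)^{T'-Z+1}\le Y.
\]
If $Z=J/2-B$, then $y_T\ge2Y/3$. If $Z=J/2+B$, then $y_T\le Y(1+\beta)^{-2B}\le Y/7$. Also $Y\ge(1+\beta)^\ell\ge T\ge x_F$, so $X\le3Y/\beta$. Thus all $x_t$ with $t\le T$ lie in $[0,X]$, and values of $x_T$ that come from different values of $Z$ differ by more than $Y/(2\beta)\ge X/6$.

\para{Step 4 (realizing the recursion)} Let $h=R/X$ and $\varphi(s)=(h/\eta)\theta(s/h)$, which is $\xi$-Lipschitz. Apply Lemma~\ref{lem:lin} with $\Lambda'=c/(r-\xi)<\Lambda$, and put $r_0=c/\Lambda_0<r-\xi$. Take $\w_0=0$ and
\begin{equation}\label{eq:hard}
\begin{aligned}
\nabla\Ls_i(\w)={}&c\w+\lambda\x_i-r_0Q_i\w\\
&-\varphi(\langle\bv,\w\rangle)\bv+\nabla\psi(\w),
\end{aligned}
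\end{equation}
where $\lambda$ and $\psi$ are chosen below. Each term is a gradient. By equivariance,
\[
V(s\bv)=\bm E_\lambda(s)+\nabla\psi(s\bv)-\varphi(s)\bv,
\]
where $\bm E_\lambda(s)=cs\bv+\A(\lambda\x-r_0s\bu)$. By Lemma~\ref{lem:lin}, $\bm E_\lambda(s)\to0$ as $\lambda\to\infty$.

Let $S$ consist of $R$ and all values $hx_t$ with $t\le T$, over all choices of the blocks. This set is finite. For $s\in S$, fix a smooth compactly supported function $\zeta_s$ that equals $1$ near $s\bv$ and $0$ near the other points of $S\bv$. Put
\[
\psi(\w)=-\sum_{s\in S}\zeta_s(\w)\langle\bm E_\lambda(s),\w-s\bv\rangle.
\]
For large $\lambda$, $\nabla\psi$ is $(r-r_0-\xi)$-Lipschitz, so \eqref{eq:hard} is admissible. Moreover, $V(s\bv)=-\varphi(s)\bv$ for $s\in S$. Hence $\w_t=hx_t\bv$ for $t\le T$ and $V(R\bv)=0$. This proves part 1.

\para{Step 5 (the method cannot find $Z$)} The choices of $h$, $\lambda$, and $\psi$ are common to all instances. So the stalled history is the same in all of them, and an exact round at any model can be answered by reading at most one entry. By \eqref{eq:budget}, the method reads at most $J-U$ blocks completely. Run it against the simulator of Lemma~\ref{lem:hide}, with the same budget. At most $J-U$ signs are consulted, and we may reveal more so that exactly $J-U$ are seen.

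By exchangeability, these signs form a sample without replacement, however their indices are chosen. Given the number of negative signs seen, the law of the transcript does not depend on $Z$. That number is $Z-Z'$, where $Z'$ is the hypergeometric count among the $U$ unseen signs. For either value of $Z$, the law of $Z'$ tends to $\mathrm{Bin}(U,\frac12)$ as $J\to\infty$.

This binomial law is unimodal and its largest atom is at most $U^{-1/2}$. Its total variation distance from its shift by $2B$ is thus at most $2B/\sqrt U=0.02$. For large $T$, the simulated transcripts for the two values of $Z$ are therefore within distance $0.05$. By Lemma~\ref{lem:hide}, the real ones are within $0.09$. So every guess of $Z$ is wrong with probability at least $(1-0.09)/2>2/5$. By Step 3, an output within $R/12$ of $\w_T$ determines $Z$. This proves part 2.

\subsection{Case II: Infinite $\Lambda$}
Use one uniform block $b\in\Omega$ of length $q=T-2$, with sign $\sigma$. Fix a unit vector $\bv$ and put
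\[
c'=c-r/2,\quad\omega=1-\eta c'\in(0,1),\quad z_t=\omega^tR/4.
\]
Choose $\rho>0$ such that the closed intervals of radius $\rho$ around $0,z_0,\dots,z_{T-1}$ are disjoint. In particular, $\rho<R/8$. For $1\le t\le q$ and $|s-z_t|\le\rho$, let
\[
\varphi(s)=\frac{a\,\omega^{t+1}b_t}{\eta}\,\chi\Big(\frac{s-z_t}{2\rho}\Big),
\]
and let $\varphi=0$ elsewhere. Here $a>0$ is so small that $aPT\le\rho/2$ and $\varphi$ is $r/4$-Lipschitz for every block. Put $\w^\pm=\omega^{T-1}(R/4\pm a)\bv$. Fix a smooth $\zeta$ that equals $1$ near $\w^+$ and is supported within distance $\omega^{T-1}a$ of $\w^+$.

Since $\Lambda=\infty$, Assumption~\ref{as:rule} gives tuples $\x,\x'$ with $\A(\x)=0$, $\eta\nm{\A(\x')}=R/2$, and $\max_i\nm{\x_i'-\x_i}$ as small as we wish. Choose them so that each function
\[
\psi_i(\w)=\zeta(\w)\langle\x'_i-\x_i,\w-\w^+\rangle
\]
has an $r/4$-Lipschitz gradient. Then the gradients
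\[
\nabla\Ls_i(\w)=c'\w+\x_i-\varphi(\langle\bv,\w\rangle)\bv+\nabla\psi_i(\w)
\]
are admissible, and $V(0)=0$. Start at $\w_0=z_0\bv$. By induction,
\[
\w_t=\omega^t\Big(R/4+a\sum_{1\le j<t}b_j\Big)\bv\qquad(t\le T-1),
\]
because the models before round $T-1$ avoid the support of $\zeta$ and lie within $\rho/2$ of $z_t\bv$. Thus $\w_T=\omega\w^-$ if $\sigma=-1$, and $\w_T=\omega\w^+-\eta\A(\x')$ if $\sigma=1$. These points are at least $R/2-2a>R/6$ apart, and all models are within $R$ of $\w_0$.

The stalled history does not depend on $b$, and an exact round reads at most one entry. With at most $T-3$ exact rounds, the simulator never consults $\sigma$. The real transcripts for the two signs are then within distance $0.04$, so the method fails with probability at least $0.48$. This proves parts 1 and 2.

\subsection{Producing the Stalled History}
Let the rule be Trimmed-mean or Median with $d\ge N$. Since $\kappa>\kappa^*$, we have $k\ge1$ and $N\ge3$. In Step 4, use the tuples from \eqref{eq:tmlin}, with $\Lambda_0=\Lambda$ and $\lambda=2nLR$. Then $\bm E_\lambda=0$ on $[0,R]$, so $\psi=0$. Since $X\ge1/\beta$, we also have $0<\varphi(0)\le\xi R<LR$.

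At $\w_0=0$, the benign values in a coordinate $j\le N$ are
\[
\lambda\big(i-\tfrac{N+1}2\big)-\varphi(0)v_j,\qquad i=1,\dots,N.
\]
Suppose all $m$ malicious clients send the largest of these. The $i$th smallest of the $n$ values is then given by the same formula with $\min\{i,N\}$ in place of $i$. The quantity
\[
\min\{i,N\}+\min\{n+1-i,N\}-(N+1)
\]
is nonnegative for every $i$, and is at least $1$ for $i=\lfloor(n+1)/2\rfloor$. Pairing $i$ with $n+1-i$ shows that every trimmed mean of the $n$ values is at least $\lambda/(2n)-\varphi(0)>0$. By the symmetric argument, it is negative if the malicious clients send the smallest benign value.

By continuity, some common malicious value makes the aggregate zero in this coordinate. In coordinates $j>N$, the benign values are zero and the malicious clients send zero. Repeating these messages in every round stalls the original training, and the messages do not depend on the blocks. This proves part 3.\qed

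\end{document}
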